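# PARETO OPTIMIZATION IN RANDOM DYNAMIC NETWORKS: THE NUMBER OF EFFICIENT PATHS AND THE PRINCIPLE OF OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study networks on $n$ nodes whose links carry independent, random, time-dependent cost vectors with a fixed number $p$ of objectives, the first being travel time. At each instant a link is open with probability $\Delta/n$, where $\log n\le\Delta\le n$, and an open link has independent exponential costs. The dependence between different instants is arbitrary, provided that no two paths reach the destination simultaneously. We prove that with high probability the number of efficient simple paths between two given nodes is*

$$(1+o(1))\,\frac{(\log n\,\log\Delta)^{p-1}}{p^{\,p-1}(p-1)!}.$$

*This appears to be new even for constant costs. With high probability, an exact algorithm without a time grid finds these paths after generating $n\Delta(\log n)^{O(1)}$ labels, and the Principle of Optimality fails only within their last $O(\log\log n)$ links. For complete networks whose costs are redrawn at intervals of length $n^{-\beta}$, $\beta\ne1$, we find the limiting probability that the Principle holds along a random efficient path. For one objective and $\beta>1$ it is $e^{-\gamma}=0.561\ldots$, where $\gamma$ is Euler's constant.*

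Keywords: Pareto optimization, dynamic network, random network, Principle of Optimality, average-case analysis.

## 1. INTRODUCTION

Bellman's routing algorithm [3] rests on the Principle of Optimality: the parts of an optimal path are optimal. Cooke and Halsey [6] treated time-dependent travel times by means of a time grid. Kostreva and Wiecek [13] admitted several objectives, using either a grid or monotonicity assumptions.

Getachew, Kostreva and Lancaster [10] dispensed with both. They stressed that "memoryless" algorithms then fail, since an efficient path may contain a dominated subpath, and they proposed a generalized Principle of Optimality. They also conjectured that the complexity of their method is polynomially comparable to that of time-invariant dynamic programming. Unless P = NP, no method can achieve this in the worst case, since the problem is NP-hard with one objective (see Zeitz [17]). Three questions remain for typical networks. Does time dependence enlarge the efficient set? Does it make that set much harder to find? How often does it break the Principle of Optimality?

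The typical size of the efficient set is poorly understood even for constant costs. Müller-Hannemann and Weihe [16] observed that it is often small in practice. The smoothed analyses of Beier, Röglin and Vöcking [2], Moitra and O'Donnell [15], and Brunsch and Röglin [5] give polynomial bounds, as does the work of Ensor and Lillo [7] on bicoloured networks. Sharp asymptotics are classical for independent cost vectors [1], but the costs of overlapping paths are dependent.

For random networks with one objective, the shortest path is described by Janson [12] and by Bhamidi, van der Hofstad and Hooghiemstra [4]. Frieze and Tkocz [9], and Frieze, Pegden, Sorkin and Tkocz [8], estimated the optimum under additional random cost constraints. Their results locate the Pareto front but do not count its points. We know of no earlier determination of the order of that count.

This paper answers the three questions for a given origin and destination in the random networks of Section 2. Links are independent and have exponential costs at each instant. Simultaneous arrivals are excluded, but continuity, monotonicity and the first-in-first-out property are not assumed.

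1. With high probability, the efficient set is found with a number of labels within a polylogarithmic factor of the number of links open at one instant (Theorem 1). Thus the comparison proposed in [10] holds in this model, although for a different algorithm.
2. To first order, the size of the efficient set does not depend on how the costs vary with time (Theorem 2). For two objectives on the complete network it is asymptotic to $\frac12\log^2n$.
3. With high probability, the Principle of Optimality fails only near the destination (Theorem 3).
4. On complete networks whose costs are redrawn quickly, it does fail there, with an explicit limiting probability (Theorem 4).

The difficulty is that two paths may use the same link at different times, and nothing is known about the joint law of the costs they meet. We show that every nearly efficient path has a middle section which no competitor uses. We then compare the event that a path is efficient with the volume of the set of budgets for which it is the fastest feasible path. The differences form an approximate martingale, and the volumes have a known sum.

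Fixing a budget while leaving part of the randomness unexposed is a device from smoothed analysis [2]. Exponential tilting and branching approximations are standard for random shortest paths [4].

## 2. MODEL DEVELOPMENT

### Notation, definitions, and terminology

*General network*

There are $n$ nodes, among them an origin $o$ and a destination $d$. Every ordered pair of distinct nodes is a link. The number $p\ge1$ of objectives is fixed. We write $\ell=\log n$, and $\Delta=\Delta(n)$ satisfies $\ell\le\Delta\le n$.

*Cost functions and paths*

Link $e$ has a jointly measurable random cost function
$$c_e:[0,\infty)\to(0,\infty)^p\cup\{\infty\}.$$
The value $\infty$ means that the link is closed. Otherwise the first coordinate is the travel time.

Paths do not repeat nodes. Unless stated otherwise, a path leaves $o$ at time $0$. There is no waiting, and each link is evaluated at the time it is entered. The cost of a path is the sum of its link costs. Paths of infinite cost are ignored, and a path ending at $d$ is *complete*.

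We assume the following.

**(A1)** The functions $c_e$ are independent.

**(A2)** For each $e$ and $t$, the value $c_e(t)$ is finite with probability $\Delta/n$. Given that it is finite, its coordinates are independent exponential variables of mean one.

**(A3)** Almost surely, distinct complete paths have distinct travel times.

For step functions, and in particular for constant costs, (A3) follows from (A1) and (A2). Indeed, of two complete paths, one has a link $e$ that the other lacks. Given the other functions, a tie forces the travel time met on $e$ into a countable set, which has probability zero.

*Pareto optimality*

Inequalities between vectors are coordinatewise. A vector $x$ *dominates* $y$ if $x\le y$ and $x\ne y$. A path is *nondominated* if no path to the same node has a dominating cost. A nondominated complete path is *efficient*, and $N$ is the number of efficient paths.

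An efficient path is *hereditary* if all its prefixes (initial subpaths) are nondominated. The forward Principle of Optimality asserts that every efficient path is hereditary.

*Budgets and shapes*

A *budget* is a positive vector $x=(x_2,\dots,x_p)$. Its *shape* is $\alpha=(\alpha_2,\dots,\alpha_p)$, where $x_i=\ell\Delta^{-\alpha_i}$. We put $\alpha_1=1-\alpha_2-\dots-\alpha_p$. The shape of a path is that of its non-time costs.

Let $\mathcal T$ be the open simplex $\{\alpha_1,\dots,\alpha_p>0\}\subset\mathbb R^{p-1}$. For a set $B$ of shapes, put
$$V_B=\Big(\frac{\ell\log\Delta}{p}\Big)^{p-1}\operatorname{vol}(B),\qquad V=V_{\mathcal T}=\frac{(\ell\log\Delta)^{p-1}}{p^{\,p-1}(p-1)!}.$$
For $p=1$, the simplex is a point of volume one.

## 3. THE ALGORITHM

The algorithm is a best-first search which compares a path only with complete paths. It keeps a queue of paths, or *labels*, ordered by the sum of their $p$ costs. Initially the queue contains the path with no links. While the queue is nonempty, remove its first path $\pi$ and proceed as follows.

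1. If the cost of $\pi$ is dominated by that of a path already output, discard $\pi$.
2. Otherwise, if $\pi$ ends at $d$, output it.
3. Otherwise, *extend* $\pi$: insert every path obtained by appending an open link to an unvisited node.

## 4. AN EXAMPLE

Let $p=2$. The links $ov$, $ou$, $uv$, $od$ have constant costs $(1,1)$, $(1,2)$, $(1,1)$, $(2,7)$. The link $vd$ costs $(6,6)$ before time $2$ and $(1,1)$ from then on. All other links are closed. After the first extension, the algorithm runs as follows.

| Path removed | Cost | Action |
|---|---|---|
| $o-v$ | (1,1) | extend |
| $o-u$ | (1,2) | extend |
| $o-u-v$ | (2,3) | extend |
| $o-u-v-d$ | (3,4) | output |
| $o-d$ | (2,7) | output |
| $o-v-d$ | (7,7) | discard |

The efficient path $o-u-v-d$ is not hereditary, since $o-v$ dominates $o-u-v$.

*Remark:* This path is the fastest feasible one for budgets in $[4,7)$, and $o-d$ is the fastest for budgets in $[7,\infty)$. The proof of Theorem 2 counts efficient paths by measuring such cells.

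## 5. THEORETICAL RESULTS

*Note:* We consider any sequence of networks satisfying (A1)–(A3), with $n$ large. "With high probability" (whp) means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ and on quantities declared fixed.

### Preliminary estimates

**LEMMA 1:** *Fix a set $\mathcal L$ of links. Examine links outside $\mathcal L$ one by one, none twice. Suppose that each link, and the time at which it is evaluated, are determined by the functions of $\mathcal L$ and the values already seen. Then the values seen are independent, have the law in (A2), and are independent of the functions of $\mathcal L$.*

*Proof:* Consider the event that the first $j$ links examined are $e_1,\dots,e_j$. This event, the earlier values, and the time at which $e_j$ is evaluated are determined by functions other than $c_{e_j}$. Apply (A1), (A2) and Fubini's theorem. □

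In particular, a fixed path has independent link costs. We write $S_j$ for the sum of the first $j$ of them.

A *direction* is a vector $a\in[1,\infty)^p$ with $\prod a_i=\Delta$. Put
$$\theta=\theta_a=(a_1-1,\dots,a_p-1),\qquad \nu(a)=\sum_i(1-1/a_i)\in[1-1/\Delta,\;p].$$
The *normalized* coordinates of a cost $x$ are the numbers $a_ix_i$. Under the law $P_a$, link costs are finite and independent, and their normalized coordinates are independent exponentials of mean one. Comparing densities gives, for any function $\psi\ge0$ of $k$ link costs,
$$n^kE[\psi;\,S_k\ne\infty]=E_a[e^{\theta\cdot S_k}\psi].\tag{1}$$

Since $\max a_i\ge2$, we have
$$E_ae^{-\theta\cdot S_k}=\prod_i\Big(\frac{a_i}{2a_i-1}\Big)^k\le(2/3)^k,\qquad\text{so}\qquad P_a(\theta\cdot S_k\le u)\le e^u(2/3)^k.\tag{2}$$

The *level* of a cost vector is $\lambda(x)=\min_a\theta_a\cdot x$, with $\lambda(\infty)=\infty$. On finite vectors it is continuous, nondecreasing, homogeneous and superadditive.

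We shall use a finite set $\mathcal A$ of directions. Given $a$, round the $p-1$ smallest numbers $\log a_i$ down to multiples of $1/\ell$, and raise the largest to preserve the product. The result $a'$ satisfies
$$a'_i=(1+O(1/\ell))a_i,\qquad \theta_{a'}\le(1+C/\ell)\theta_a.$$
Let $\mathcal A$ be the set of all results, so that $|\mathcal A|=O(\ell^{2p-2})$. If $\lambda(x)\le u\le2\ell$, then $\theta_a\cdot x\le u+C$ for some $a\in\mathcal A$. Apply (1) for each such $a$, using (2) when $k>10\ell$. This gives
$$\sum_{k\ge0}(k+1)^4\,n^k\,P(\lambda(S_k)\le u)\le\ell^Ce^u\qquad(0\le u\le2\ell).\tag{3}$$

Finally, consider the infinite $n$-ary tree with independent link costs distributed as in (A2). Let $S_w$ be the cost from the root to the vertex $w$, and let
$$W_k=\sum_{\operatorname{depth}(w)=k}e^{-\theta\cdot S_w},$$
where infinite costs contribute zero. By (1), this is a martingale of mean one. The increments due to different vertices are orthogonal, so (1) and (2) give
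$$EW_k^2\le1+\sum_{j\ge1}(2/3)^j=3.\tag{4}$$

**LEMMA 2:** *There is a constant $C_0\ge p$ such that, with $L=\ell+C_0\log\ell$, whp every positive vector $x$ with $\lambda(x)\ge L$ is dominated by the cost of a complete path.*

*Proof:* Choose $\kappa$ so that $a_i=\max(1,\kappa/x_i)$ is a direction. Then $\lambda(x)\le\theta_a\cdot x=\kappa\nu(a)$, and hence $a_ix_i\ge L/\nu(a)$ for every $i$. Rounding $a$ changes $a_i\nu(a)$ by a factor $1+O(1/\ell)$.

It therefore suffices to prove the following for each $a\in\mathcal A$, with $A=3p+1$. Except with probability $O(\ell^{p-A})$, some complete path has all normalized costs at most $\ell/\nu(a)+C\log\ell$.

We grow a tree from $o$ that avoids $d$. Links out of a tree node are examined only once, at its arrival time, so Lemma 1 applies. Call a link *$g$-cheap* if its normalized costs are all at most $g$. For $g\ge1$ this has probability $q(g)/n$, where
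$$q(g)=\prod_ia_i(1-e^{-g/a_i})\ge2^{-p}\min(\Delta,g).$$

Suppose there are $r\le n/32$ current leaves and at least $n/2$ unused nodes. The unused nodes receive $2^{p+5}$-cheap links from these leaves independently, each with probability at least $1-e^{-32r/n}\ge16r/n$. By the Chernoff bound, we can select $2r$ new leaves, except with probability $e^{-r}$. Call this a *doubling*.

*Stage 1.* Take $g=C\log\ell$ with $C$ large. Except with probability $\ell^{-A}$, the origin has at least $\lceil A\log\ell\rceil$ links that are $g$-cheap. Keep that many, and perform $O(\log\ell)$ doublings. We obtain $\ell^A$ leaves, rounded up, of normalized cost $O(\log\ell)$. The failure probability is $O(\ell^{-A})$.

*Stage 2.* Let
$$k=\lfloor(\ell-(2A+3)\log\ell)/\nu(a)\rfloor,\qquad H=e^{k\nu(a)}=\Theta(n\ell^{-2A-3}).$$
Grow $k$ generations from each leaf. Every node examines its links to $n'=\lceil n(1-1/\ell)\rceil$ unused nodes. It accepts those for which all normalized costs accumulated in this stage remain at most $k$.

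While enough unused nodes remain, these are independent branching processes. By (1), their expected total size is $O(\ell^AkH)=O(n\ell^{-A-2})$. Thus the supply of nodes fails with probability $O(\ell^{-A})$.

Let $Z$ be the size of generation $k$ in one process. In (1), restrict each normalized coordinate of $S_k$ to $[k-1,k]$. Since $k\le2\ell$,
$$EZ\ge c\,(n'/n)^kHk^{-p/2}\ge cH\ell^{-p/2}.$$
Also $Z$ is stochastically dominated by $HW_k$, so $EZ^2\le3H^2$. By Chebyshev's inequality, the processes together produce at least $n\ell^{-C}$ leaves, except with probability $O(\ell^{p-A})$.

*Stage 3.* Another $O(\log\ell)$ doublings give between $n/32$ and $n/16$ leaves. For $g=C\log\ell$ with $C$ large, one of them has a $g$-cheap link to $d$, except with probability $e^{-q(g)/32}\le\ell^{-A}$. The resulting path has normalized costs at most $k+O(\log\ell)$. □

**THEOREM 1:** *On every network with positive costs, the algorithm outputs exactly the efficient paths. Under (A1) and (A2), whp it extends at most $n\ell^C$ paths and generates at most $n\Delta\ell^C$ labels.*

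*Proof:* There are finitely many paths, so the algorithm terminates. No prefix of an efficient path is discarded. Hence, when a path is removed, every efficient path of smaller cost sum has already been output. A path is therefore discarded exactly when the cost of some complete path dominates its own. This proves correctness.

By Lemma 2, whp every extended path has level below $L$. By (3), the expected number of paths of such level is at most $n\ell^C$. By Lemma 1, each has at most $\Delta$ open continuations in conditional expectation. Apply Markov's inequality. □

### The number of efficient paths

A *candidate* is a complete path of level at most $L$. By Lemma 2, whp every efficient path is a candidate. There are at most $n^{k-1}$ complete paths with $k$ links, so by (3) the expected number of candidates is at most $\ell^C$.

A candidate with $k$ links is *regular* if $\lambda(S_k)\ge\ell-\ell^{2/3}$ and, for some direction $a$,
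$$|k\nu(a)-\ell|\le(p+2)\ell^{2/3},\qquad |a_iS_{j,i}-j|\le\ell^{2/3}\quad(i\le p,\ j\le k).\tag{5}$$
The *middle* of a path with $k$ links consists of links $m+1,\dots,2m$, where $m=\lfloor k/3\rfloor$. A candidate is *exceptional* if it is not regular, or if another candidate uses a link of its middle.

A *chord* of $\pi$ is a path between two nodes of $\pi$ that has no other node, and no link, in common with $\pi$. It is costed from the time at which $\pi$ reaches its first node.

**LEMMA 3:** *(i) For $0\le u\le2\ell$, the expected number of pairs consisting of a candidate and a chord of it of level at most $u$ is at most $\ell^Ce^u/n$.*

*(ii) The expected number of exceptional candidates is at most $\exp(-c\ell^{1/3})$.*

*Proof:* (i) A path with $k$ links has at most $(k+1)^2n^{r-1}$ chords with $r$ links. By Lemma 1, the $k+r$ link costs are independent. Apply (3) twice.

(ii) By (3), complete paths of level below $\ell-\ell^{2/3}$ contribute at most $\ell^C\exp(-\ell^{2/3})$. Every other candidate satisfies
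$$\ell-\ell^{2/3}\le\theta_a\cdot S_k\le L+C$$
for some $a\in\mathcal A$. For this $a$, the second condition in (5) implies the first. By (1) and (2), paths with $k>10\ell$ contribute at most $\ell^Ce^{-\ell}$. For $k\le10\ell$, the second condition fails with $P_a$-probability at most $\exp(-c\ell^{1/3})$, by the Chernoff bound. Together with (1), this bounds the irregular candidates.

Now let $\pi=(v_0,\dots,v_k)$ be regular, and let another candidate $\sigma$ use a middle link of $\pi$. By (5), $S_m\ge\frac14S_k$ and $S_{2m}\le\frac34S_k$. The path $\sigma$ consists of segments of $\pi$ and one or more excursions between nodes of $\pi$.

*Case 1: There are at least two excursions.* Condition on the entire functions of the links of $\pi$. Up to the end of its second excursion, $\sigma$ is specified by four nodes of $\pi$ and the interior nodes of the two excursions. If these have $r$ links in total, there are at most $(k+1)^4rn^{r-2}$ choices. By Lemma 1 the $r$ costs are independent, and their sum must have level at most $L$. By (3), this case contributes at most $\ell^C/n$.

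Otherwise there is one excursion, from $v_j$ to $v_l$ with $j<l$. Since $\sigma$ uses a middle link, $j>m$ or $l<2m$.

*Case 2: $j>m$.* By superadditivity, the excursion is a chord of $\pi$ of level at most $L-\lambda(S_m)\le0.8\ell$.

*Case 3: $l<2m$.* The part of $\pi$ from $v_j$ to $v_l$ is a chord of $\sigma$ of level at most $\frac34L\le0.8\ell$. Moreover, $\sigma$ and this chord determine $\pi$.

By (i), Cases 2 and 3 contribute at most $\ell^Cn^{-0.2}$. □

We now prove the main result.

**THEOREM 2:** *Under (A1)–(A3), $N/V\to1$ in probability. The empirical distribution of the shapes of the efficient paths converges in probability to the uniform distribution on $\mathcal T$.*

*Proof:* Let $N_B$ be the number of efficient candidates with shape in $B$. We shall show that, for every fixed compact $B\subset\mathcal T$,
$$E|N_B-V_B|=o(V).\tag{6}$$
For $p=1$, both (6) and the theorem follow from (A3) and Lemma 2. Let $p\ge2$, and for now fix any bounded Borel set $B\subset\mathbb R^{p-1}$. Let $\Omega$ be the set of budgets with shape in $B$. Then
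$$\int_\Omega\frac{dx}{\prod_{i\ge2}x_i}=(\log\Delta)^{p-1}\operatorname{vol}(B).\tag{7}$$

**A. An indicator and a volume.** Fix a node sequence $\pi$ from $o$ to $d$ with at least three links. Let $\mathcal F_\pi$ be generated by the functions of all links outside its middle, together with the open or closed states and the travel times that $\pi$ meets in its middle. If $\pi$ has infinite cost, or fewer than three links, all quantities below are zero.

Write the cost of $\pi$ as $(t,b+z)$, where $t$ is its travel time and $z$ is the non-time cost of its middle. Non-time costs do not affect arrival times, so $t$ and $b$ are $\mathcal F_\pi$-measurable. By Lemma 1, given $\mathcal F_\pi$, the coordinates of $z$ are independent Gamma$(m)$ variables.

Let $f$ and $F$ be their density and distribution function. From the expansion
$$\frac{F(u)}{f(u)}=\frac um+\frac{u^2}{m(m+1)}+\cdots$$
we obtain
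$$m/u-1\le f(u)/F(u)\le m/u.\tag{8}$$
Define
$$\rho_\pi(x)=\prod_{i\ge2}\frac{f(x_i-b_i)}{F(x_i-b_i)},\qquad G_\pi=\Big\{x\in\Omega:\ \lambda(t,x)\le L,\ \ x_i-b_i\ge\frac{mx_i}{2\ell}\ \text{ for all } i\ge2\Big\}.$$
Both are $\mathcal F_\pi$-measurable. Let $U_\pi$ be the set of budgets $x\in G_\pi$ such that no complete path faster than $\pi$ has non-time cost at most $x$. Put
$$I_\pi=\mathbf 1\{b+z\in U_\pi\},\qquad J_\pi=\int_{U_\pi}\mathbf 1\{x\ge b+z\}\,\rho_\pi(x)\,dx,\qquad \xi_\pi=I_\pi-J_\pi .$$
These vanish unless $\pi$ is a candidate. Since the level is monotone, only candidates matter in the definition of $U_\pi$.

A regular candidate has $z_i/(b_i+z_i)=(1+o(1))m/k$ and $k\le(1+o(1))\ell$. It therefore meets the last condition in $G_\pi$ for every $x\ge b+z$. By (A3) and Lemma 3,
$$E\Big|N_B-\sum_\pi I_\pi\Big|=o(1).\tag{9}$$

The domains of integration of the $J_\pi$ are disjoint, since a budget in the domain of $J_\pi$ has $\pi$ as its fastest feasible path. By (8), $\rho_\pi(x)\le\prod_{i\ge2}(2\ell/x_i)$ on $G_\pi$. Hence (7) gives, almost surely,
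$$\sum_\pi J_\pi\le(2p)^{p-1}V_B.\tag{10}$$

**B. The two sums are close.** Let $X=\sum\xi_\pi$, and let $X_\pi$ be the sum of $\xi_\sigma$ over paths $\sigma$ faster than $\pi$. Define $U^*_\pi$ and $X^*_\pi$ in the same way, keeping $t$ and $G_\pi$ but deleting the middle of $\pi$ from the network. They are $\mathcal F_\pi$-measurable. Define $I^*_\pi,J^*_\pi,\xi^*_\pi$ using $U^*_\pi$ in place of $U_\pi$.

For a non-exceptional candidate, the starred and unstarred quantities agree. For a non-candidate, $I_\pi,J_\pi,I^*_\pi,J^*_\pi$ vanish. All four are always at most $\ell^C$. By Lemma 3, adding or removing stars changes each expected sum below by $o(1)$.

Fubini's theorem gives
$$E[J^*_\pi\mid\mathcal F_\pi]=\int_{U^*_\pi}\prod_{i\ge2} f(x_i-b_i)\,dx=E[I^*_\pi\mid\mathcal F_\pi].\tag{11}$$

For the second moment, substitute $u_i=F(x_i-b_i)$. Then $\rho_\pi(x)\,dx=\prod du_i/u_i$, and $b+z$ becomes a uniform point of the unit cube. The dual form of Hardy's inequality [11] states that
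$$\int_0^1\Big(\int_v^1\psi(u)\frac{du}u\Big)^2dv\le4\int_0^1\psi(u)^2\,du.$$
Apply it in each coordinate to the indicator of the image of $U^*_\pi$. This yields
$$E[(J^*_\pi)^2\mid\mathcal F_\pi]\le4^{p-1}E[I^*_\pi\mid\mathcal F_\pi].$$
With (10) and (11), it follows that $E\sum\xi_\pi^2\le CV$.

Let $\Phi(u)=\sqrt{V+u^2}$, so that $|\Phi'|\le1$ and $0\le\Phi''\le V^{-1/2}$. Adding the paths in order of travel time, Taylor's formula gives
$$|X|\le\Phi(X)\le\sqrt V+\sum_\pi\Phi'(X_\pi)\xi_\pi+\frac1{2\sqrt V}\sum_\pi\xi_\pi^2 .$$
By (11), the starred version of the first sum has expectation zero. Therefore
$$E\Big|\sum_\pi I_\pi-\sum_\pi J_\pi\Big|=O(\sqrt V).\tag{12}$$

**C. The sum of the volumes.** Now let $B\subset\mathcal T$ be compact. Assume that the conclusion of Lemma 2 holds and that all candidates are regular, as is the case whp. The estimates below are uniform in $x\in\Omega$.

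The inequality of arithmetic and geometric means gives, for every cost vector $v$,
$$\lambda(v)\ge p\Big(\Delta\prod v_i\Big)^{1/p}-\sum v_i.\tag{13}$$
Let $t_0=\ell\Delta^{-\alpha_1}$. All coordinates of $(t_0,x)$ are $o(\ell)$, so $\lambda(t_0,x)\ge p\ell-o(\ell)>L$. Since $\lambda(0,x)=0$, some $t_1\in(0,t_0)$ has $\lambda(t_1,x)=L$.

By Lemma 2, there is a fastest path $\pi$ within the budget $x$, and its travel time satisfies $t\le t_1$. It is a candidate, and $x$ lies in the domain of integration of $J_\pi$.

Let $y$ be the cost of $\pi$. Its coordinates are $o(\ell)$, so every $a_i$ in (5) tends to infinity. Thus
$$k=(1+o(1))\,\ell/p,\qquad \Delta\prod_{i\ge1} y_i=(1+o(1))(\ell/p)^p.$$
On the other hand, (13) and $\lambda(t,x)\le L$ give $\Delta t\prod_{i\ge2}x_i\le(1+o(1))(\ell/p)^p$. Since $y_1=t$ and $y_i\le x_i$, it follows that $x_i=(1+o(1))y_i$ for every $i\ge2$.

Hence $x_i-b_i=(1+o(1))mx_i/k=o(m)$. By (8),
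$$\rho_\pi(x)=(1+o(1))\prod_{i\ge2}\frac{\ell}{p\,x_i}.$$
Integrating by (7), we find that whp $\sum J_\pi=(1+o(1))V_B$. With (9), (10) and (12), this proves (6).

**D. The boundary.** By (5), the shape of a regular candidate is within $O(1/\log\Delta)$ of $\mathcal T$. Given $\varepsilon>0$, choose a bounded neighbourhood of the closure of $\mathcal T$ which is the union of a compact $B\subset\mathcal T$ and a set $B'$ of volume at most $\varepsilon$. By (9), (10) and (12),
$$EN_{B'}\le(C\varepsilon+o(1))V,$$
where $C$ depends only on $p$. Whp all efficient paths are regular candidates. The theorem follows from (6) on letting $\varepsilon\to0$. □

### A principle of optimality

**THEOREM 3:** *Under (A1) and (A2), there is a constant $C$ such that whp the following holds. Every prefix of an efficient path that omits at least $C\log\log n$ of its links is nondominated.*

*Proof:* By Lemma 3(i), there is $C_1$ such that whp no candidate has a chord of level at most $\ell-C_1\log\ell$.

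Suppose that the prefix of cost $S_j$ of a candidate is dominated. The first excursion of the dominating path is a chord of cost at most $S_j$. Hence $\lambda(S_j)>\ell-C_1\log\ell$. Choose $a\in\mathcal A$ with $\theta\cdot S_k\le L+C$. Then $\theta\cdot(S_k-S_j)\le C_2\log\ell$ for a constant $C_2$.

By (1) and (2), the expected number of complete paths satisfying the last two inequalities, for some $a\in\mathcal A$ and $j\le k-r$, is at most $\ell^C(2/3)^r$. Take for $r$ a sufficiently large multiple of $\log\ell$. □

Failures near the destination do occur. In the *slotted network*, $\Delta=n$ and time is divided into slots $[jh,(j+1)h)$. Each link has constant costs within a slot and independent costs in different slots.

Let $Q_1,Q_2,\dots$ be independent, each a product of $p$ independent uniform variables on $(0,1)$. Define
$$Y=1+Q_1+Q_1Q_2+\cdots,\qquad\omega_p=E[1/Y].$$
Jensen's inequality gives $1-2^{-p}\le\omega_p<1$.

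**THEOREM 4:** *In the slotted network let $h=n^{-\beta}$, where $\beta>0$ is fixed and $\beta\ne1$. The probability that a uniformly chosen efficient path is hereditary tends to*
$$\begin{cases}\omega_p+(1-\omega_p)(1-\beta)^{p-1},&\beta<1,\\ \omega_p,&\beta>1.\end{cases}$$
*Moreover, $\omega_1=e^{-\gamma}$.*

*Proof:*

**A. Reduction.** By (5), a regular candidate has travel time $O(\ell n^{-\alpha_1})$. If $\alpha_1$ exceeds $\beta$ by a fixed amount, the path ends within the first slot. If efficient, it is then hereditary. Otherwise we could replace a dominated prefix and delete cycles, obtaining a dominating path within the same slot.

The part of $\mathcal T$ where $\alpha_1>\beta$ has relative volume $(1-\beta)^{p-1}$ for $\beta<1$, and is empty for $\beta>1$. Fix a compact set $B\subset\mathcal T$ of positive volume on which $\alpha_1<\beta$. By Theorem 2, and the uniform integrability implied by (6), it suffices to show that the expected number of hereditary candidates with shape in $B$ is $(\omega_p+o(1))V_B$.

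**B. The intensity of paths.** Put
$$\kappa(y)=\Big(n\prod y_i\Big)^{1/p},\qquad\Psi(\kappa)=\sum_{k\ge0}\frac{\kappa^{pk}}{(k!)^p},\qquad\mu(y)=\frac{\Psi(\kappa(y))}{n}.$$
By Stirling's formula,
$$\Psi(\kappa)\sim c\,\kappa^{(1-p)/2}e^{p\kappa}.\tag{14}$$
The terms with $|k-\kappa|>\kappa^{2/3}$ are negligible, even when multiplied by a fixed power of $k$.

Fix $K>1$. The *window* consists of the costs $y$ with shape in $B$ and $1/K\le\mu(y)\le K$. In the window, $p\kappa=\ell+\frac{p-1}2\log\ell+O(1)$ and every $y_i\le n^{-c}$.

For each shape, take the cost $y^0$ of that shape with $\mu(y^0)=1$, and use the direction $a_i=\kappa(y^0)/y^0_i$. Every cost $y$ of that shape in the window has normalized coordinates $\kappa+O(1)$. In particular,
$$\theta\cdot y\le L,\qquad a_1h\le n^{-c}.\tag{15}$$
Thus complete paths with cost in the window are candidates.

The expected number of complete paths with cost in $dy$ is
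$$(1+o(1))\sum_k\frac{k^p\kappa^{pk}}{n\,(k!)^p}\,\frac{dy}{\prod y_i}=(1+o(1))\,\kappa^p\mu\,\frac{dy}{\prod y_i}=(1+o(1))\Big(\frac{\ell^2}p\Big)^{p-1}d\mu\,d\alpha.\tag{16}$$
The last step uses $\partial\log\mu/\partial\log y_1=(1+o(1))\kappa$.

Let $W=\lim W_k$ for the direction $a$, taken independent of $Y$. Condition a fixed complete path $\pi$ with $k$ links, where $|k-\kappa|\le\kappa^{2/3}$, to have a cost $y$ in the window. Parts C–E show that, uniformly,
$$P(\pi\text{ efficient})=E[We^{-\mu W}]+o(1),\qquad P(\pi\text{ hereditary})=E[We^{-\mu WY}]+o(1).\tag{17}$$

**C. Comparison with a tree.** Condition on the link costs of $\pi$. Regard all walks from $o$, with loops allowed, as the vertices of an $n$-ary tree. The prefixes of $\pi$ form its *spine*. Give the spine the conditioned costs and all other tree links independent costs.

Let $\mathcal X$ be the set of simple walks off the spine that end at a node of $\pi$ and have tree cost at most $y$. Let $\mathcal X'$ be the corresponding set for network costs. We couple the models so that whp these sets and their costs agree.

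Call $\sigma\in\mathcal X$ *spoiled* if some off-spine prefix $\sigma'$ of it, possibly $\sigma$ itself, reaches the same node in the same slot as another simple walk $\tau$ of tree cost at most $y$.

To count spoiled walks, apply (1) to the off-spine part of $\sigma$ and to the part of $\tau$ outside $\sigma$ and the spine. Each nonempty part has at most $k+1$ possible last nodes once the preceding choices are made. By (15), it contributes a factor at most $(k+1)e^{\theta\cdot y}/n\le\ell^C$. The last link of $\sigma'$ is not a tree link of $\tau$, and under $P_a$ its travel time has density at most $a_1$. Integrating it out contributes at most $2a_1h$. By (2), summing over lengths and branching points contributes $\ell^C$. The expected number of spoiled walks is thus at most $\ell^Ca_1h=o(1)$.

Order the simple walks of tree cost at most $y$, taking the spine first and the others by depth. For each node and slot, copy the costs of the outgoing links from the first walk that arrives there. Use independent costs if there is none. An off-spine walk is selected before its outgoing costs are revealed, so the network has the correct conditional law. Every unspoiled member of $\mathcal X$ has the same cost in both models.

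Let $\mathcal X''$ consist of those members of $\mathcal X'$ for which no proper off-spine prefix shares its node and slot with a prefix of $\pi$. Until such a coincidence occurs, a simple walk that has left the spine meets fresh costs in the network. Therefore $E|\mathcal X''|\le E|\mathcal X|$. Since $\mathcal X''$ contains all unspoiled members of $\mathcal X$, whp it contains nothing else.

In that event $\mathcal X'=\mathcal X''$. Indeed, the shortest coinciding prefix of a member of $\mathcal X'\setminus\mathcal X''$ would lie in $\mathcal X''$ without being an unspoiled member of $\mathcal X$. We may therefore prove (17) in the tree.

**D. The probability of no dominating walk.** Let $y^{(j)}$ and $v^{(j)}$ be the cost and last node of the prefix of $\pi$ that omits $j$ links. Up to a null event, $\pi$ is hereditary exactly when, for all $j$, no simple off-spine walk reaches $v^{(j)}$ with cost at most $y^{(j)}$.

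We may drop the word "simple". Such a walk leaves the spine before $v^{(j)}$, so a repeated node removes one free choice of node. By (1), (2) and (15), the expected number of such walks with a repetition is at most $\ell^C/n$.

Let $Z(x)$ count the off-spine vertices of cost at most $x$. Condition on the tree and its costs, but erase the node names off the spine. The names are then uniform permutations, independently in each family of siblings.

Consider a family with $r$ members of cost at most $y$, whose parent is off the spine. By the Bonferroni inequalities, it contains a dominating walk with probability equal to its contribution to $\sum_jZ(y^{(j)})/n$, up to $O((kr/n)^2)$. The expected number of parents of cost at most $y$ is at most $n\ell^C$, and for each of them $Er^2\le\ell^C$. So the errors and the squared probabilities have expected sum $o(1)$. The $k+1$ families with a parent on the spine also contribute $o(1)$. Hence
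$$P(\pi\text{ hereditary})=E\exp\Big(-\frac1n\sum_{j\ge0}Z(y^{(j)})\Big)+o(1).\tag{18}$$
For efficiency, only the term $j=0$ is retained.

**E. The counts $Z$.** In an unconditioned tree, let $Z_0(x)$ count all vertices of cost at most $x$, and let $M(x)=EZ_0(x)$. For $0\le x\le y$ we have $M(x)=(1+o(1))\Psi(\kappa(x))$.

Suppose that $x\le y$ has normalized coordinates $\kappa+O(1)$. Then (14) gives
$$M(x-s)/M(x)=(1+o(1))e^{-\theta\cdot s}$$
when $s\ge0$ has bounded normalized coordinates. With the inequality of arithmetic and geometric means, it also gives
$$M(x-s)/M(x)\le Ce^{-2\theta\cdot s/3}\qquad\text{for all }s\ge0.\tag{19}$$
Reveal the tree generation by generation. Orthogonality of the increments, as in (4), shows that
$$E\Big(\frac{Z_0(x)}{M(x)}-W\Big)^2\le\sum_{j\ge1}E_a\Big[e^{\theta\cdot S_j}\Big(\frac{M(x-S_j)}{M(x)}-e^{-\theta\cdot S_j}\Big)^2\Big]=o(1).\tag{20}$$
Here each term tends to zero, and (19) bounds it by $CE_ae^{-\theta\cdot S_j/3}\le Ce^{-cj}$.

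Given $y$, the link costs of $\pi$ in each coordinate are uniform spacings of $[0,y_i]$. For fixed $r$, the first $r$ and last $r$ normalized link costs therefore converge to independent exponential vectors. In particular, the variables $e^{-\theta\cdot(y-y^{(j)})}$, $j\le r$, converge jointly to $Q_1\cdots Q_j$.

Let $s_l$ be the cost of the first $l$ links of $\pi$. A binomial tail bound for uniform order statistics gives $Ee^{-\theta\cdot s_l}\le Ce^{-cl}$. The same holds for the last $l$ links.

The walks that leave the spine after $l$ links form an independent tree, with at most one of its $n$ principal subtrees removed. Removing this subtree and the root does not affect (20) beyond $o(1)$ in mean. Let $W^{(l)}$ be the martingale limit of this tree.

Apply (20) to these trees for $j,l\le r$. By (19) and the Cauchy–Schwarz inequality, all remaining terms of the sum in (18), divided by $n$, have total mean $O(e^{-cr})$. Letting $r\to\infty$, we may replace the exponent in (18) by $-\mu\widetilde WY$, where
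$$\widetilde W=\sum_{l\ge0}e^{-\theta\cdot s_l}W^{(l)}.$$
Here the spine is infinite and has law $P_a$, and $\widetilde W$ is independent of $Y$.

We use the spinal decomposition of Lyons [14]. For our tree, it states that weighting the first $j$ generations by $W_j$ produces a spine of law $P_a$, with independent ordinary subtrees attached. By (4), $W_j\to W$ in mean. Hence $E\psi(\widetilde W)=E[W\psi(W)]$ for every bounded measurable $\psi$. This proves (17).

**F. Integration.** By (4) and the Paley–Zygmund inequality, $P(W\ge1/2)\ge1/12$. Considering the $g$-cheap children of the root, we obtain
$$P(W<e^{-pg}/2)\le e^{-q(g)/12}.$$
Thus $W$ and $1/W$ are tight as $n\to\infty$, uniformly over shapes.

For a given shape, the law of $W$ does not depend on $\mu$, and
$$\int_{1/K}^KE[We^{-\mu WY}]\,d\mu=E\,\frac{e^{-WY/K}-e^{-KWY}}{Y}.$$
As $n\to\infty$ and then $K\to\infty$, this tends to $\omega_p$. With $Y$ replaced by $1$, it tends to $1$.

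By (16) and (17), in this double limit the window contains on average $(1+o(1))V_B$ efficient paths and $(\omega_p+o(1))V_B$ hereditary paths. By (6), the expected number of efficient candidates with shape in $B$ outside the window is then $o(V_B)$. This proves the assertion of Part A.

Finally, let $p=1$. The points $Q_1,Q_1Q_2,\dots$ form a Poisson process of intensity $dv/v$ on $(0,1)$. Therefore
$$\chi(u):=Ee^{-u(Y-1)}=\exp\Big(-\int_0^u\frac{1-e^{-v}}v\,dv\Big).$$
Since $(u\chi(u))'=e^{-u}\chi(u)$,
$$\omega_1=\int_0^\infty e^{-u}\chi(u)\,du=\lim_{u\to\infty}u\chi(u)=e^{-\gamma}.\qquad\square$$

## 6. FUTURE RESEARCH

Theorem 2 is a limit in probability. We have not controlled the contribution of rare networks to $EN$, nor found the fluctuations of $N$. The approximate martingale behind (12) may lead to a central limit theorem. Assumption (A3) excludes timetables, in which different paths can catch the same vehicle and arrive together. The corresponding count is open.

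The identity (11) and the use of Hardy's inequality need only independent coordinates with densities. The exponential law enters through the location of the front and through (8), so extensions to other laws and to bounded $\Delta$ seem plausible.

Networks with spatial structure, such as the buildings that motivated [10], require a further idea. There, competing paths can share most of their links, and Lemma 3 has no evident analogue.
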